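# Slowly Varying Feasible Vectors Bound the Error for Finite Element Complementarity Problems without Sign Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Alefeld and Wang bound the error of an approximate solution of an almost linear complementarity problem componentwise by a feasible vector of a comparison problem. Such a vector exists for H-matrices with positive diagonal, but it can fail to exist for very simple finite element matrices. We show that for finite element matrices the comparison matrix can be replaced by the matrix itself, so that feasible vectors always exist. The result covers Lagrange elements of any degree for scalar, uniformly elliptic Dirichlet problems with measurable coefficients, on shape-regular meshes of slowly varying size. No angle or sign condition is imposed. The feasible vector has to vary slowly from node to node and to exceed the nearly active components of the approximation by a fixed factor. In one and two space dimensions it then bounds the error at every node, with constant one. In higher dimensions it does so outside a sparse set of nodes, and everywhere up to a mesh-independent factor. As a consequence, the least element theorem for Z-matrices extends to these matrices in the plane, up to a multiple of the largest jump of the feasible vector across an element.

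**Keywords:** Complementarity problem, feasible vector, error bound, comparison principle, least element, finite element matrix.

**Mathematics Subject Classification:** 90C33, 65G20, 65N30, 15B48.

## 1 Introduction

Let $\mathcal I=\{1,\dots,n\}$. We study the complementarity problem $NCP(F)$, which asks for $x^*\in\mathbb R^n$ with

$$x^*\ge0,\qquad F(x^*)\ge0,\qquad (x^*)^TF(x^*)=0, \tag{1.1}$$

for an *almost linear* function

$$F(x)=Mx+\varphi(x),\qquad \varphi(x)=(\varphi_i(x_i)). \tag{1.2}$$

Throughout, each $\varphi_i:[0,\infty)\to\mathbb R$ is continuous and nondecreasing. It need not be Lipschitz continuous. For $\varphi\equiv q$ the problem is denoted by $LCP(M,q)$, and its feasible set is $FEA(M,q)=\{u\ge0\mid Mu+q\ge0\}$.

Let $\hat x\ge0$ be an approximation of $x^*$. Following Alefeld and Wang [2], put

$$(\tilde x_i,\tilde y_i)=\begin{cases}(\hat x_i,\ F_i(\hat x))&\text{if }\hat x_i\le F_i(\hat x),\\ (0,\ -|F_i(\hat x)|)&\text{otherwise.}\end{cases} \tag{1.3}$$

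Let $\tilde M$ have the diagonal entries $m_{ii}$ and the off-diagonal entries $-|m_{ij}|$. Under a bound on the difference quotients of $\varphi$, it is proved in [2] that

$$r\ge\tilde x,\qquad \tilde Mr+\tilde y\ge0 \tag{1.4}$$

implies $|\hat x-x^*|\le r$ for some solution $x^*$. The system (1.4) is solvable if $M$ is an H-matrix with positive diagonal. Its solvability for P-matrices is left open there.

This question matters for the application treated in [2], a reaction-diffusion problem with a free boundary. Finite element matrices for such problems are positive definite. With obtuse angles, anisotropic coefficients or elements of higher degree, however, they are in general not H-matrices. Example 5.1 shows that (1.4) can be unsolvable already for quadratic elements on an interval.

We prove that for these matrices one can use $M$ itself in place of $\tilde M$. The class of matrices is as follows. Let $\mathcal N\supsetneq\mathcal I$ be a finite set of *nodes*. The nodes outside $\mathcal I$ are called *fixed*, and vectors in $\mathbb R^n$ are extended to them by zero. Let $\mathcal N$ be covered by finitely many subsets $K$, called *elements*. Two nodes are adjacent if they lie in a common element, and we assume that the resulting graph is connected. Write $[v]_K=\max_Kv-\min_Kv$.

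We call $M$ *elliptic* with constant $\Lambda\ge1$ if it is the principal submatrix on $\mathcal I$ of a matrix $A=\sum_KA^K$, where $A^K=(a^K_{ij})$ vanishes outside $K\times K$ and, for some weights $w_K>0$,

$$A^K\mathbf 1=(A^K)^T\mathbf 1=0, \tag{1.5}$$

$$v^TA^Kv\ge w_K[v]_K^2\quad\text{for all }v,\qquad \sum_{i,j}|a^K_{ij}|\le\Lambda w_K. \tag{1.6}$$

Neither symmetry nor any sign pattern is required. An elliptic matrix is positive definite. Hence $F$ is strongly monotone, and $NCP(F)$ has exactly one solution.

A positive vector $r\in\mathbb R^{\mathcal N}$ is called *$\varepsilon$-flat* if $\max_Kr\le(1+\varepsilon)\min_Kr$ for every $K$. This is a local condition, and distant components of $r$ may differ by many orders of magnitude. We replace (1.4) by the requirement that $r$ be $\varepsilon$-flat and

$$\sqrt\varepsilon\,r_i\ge\tilde x_i,\qquad (Ar)_i+\tilde y_i\ge0\qquad(i\in\mathcal I). \tag{1.7}$$

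These are linear inequalities in $r$. They are solvable for every $\hat x$ and every $\varepsilon>0$: take a solution of $LCP(M,\tilde y)$ and add a large constant at all nodes.

Our main result, Theorem 3.2, concerns elliptic matrices whose nodes look locally like a $d$-dimensional grid. This includes Lagrange elements on shape-regular meshes of sufficiently slowly varying size (Proposition 3.3). Let $\varepsilon$ be below a threshold that depends only on $d$ and on the constants of ellipticity and mesh regularity. If $d\le2$, then every $\varepsilon$-flat solution of (1.7) satisfies

$$|\hat x_i-x_i^*|<r_i\qquad\text{for all }i\in\mathcal I. \tag{1.8}$$

If $d\ge3$, this inequality fails at no more than $C(s^{d-2}+\varepsilon s^d)$ nodes in any grid-like ball whose radius is $s$ mesh widths, and $|\hat x_i-x^*_i|\le Cr_i$ holds everywhere. Example 5.3 shows that exceptional nodes do occur in this class for $d=3$.

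For $d\le2$ flatness can be traded for an additive term. With $J(v)=\max_K[v]_K$, we obtain

$$|\hat x-x^*|\le v+C\big(J(v)+\|\tilde x\|_\infty\big)\mathbf 1\qquad\text{for every }v\in FEA(M,\tilde y). \tag{1.9}$$

In particular, the solution of $LCP(M,q)$ lies below every feasible vector $u$, up to $CJ(u)$. Without the additive term this property characterizes Z-matrices [15], [6, Theorem 3.11.6].

The componentwise estimate of Alefeld and Chen [1] needs an H-matrix. The estimates of Mathias and Pang [11] and of Chen and Xiang [4] hold for P-matrices but are normwise. In finite element theory, comparison principles are usually derived from angle conditions, as in [5]. Without them, Schatz [13] and Leykekhman and Li [9] proved normwise maximum principles for the Laplacian, with an unspecified constant. Closest to (1.8) is the work of Leykekhman and Pruitt [10]. For linear elements and the Laplacian in smooth planar domains, they proved positivity of the discrete Green function with an interior pole on fine meshes, and a Harnack inequality. For measurable coefficients, Diening, Scharle and Süli [7] obtained Hölder estimates on nonobtuse meshes. We know of no earlier comparison theorem like (1.8) for complementarity problems with these matrices.

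The proof uses several classical ideas. Lemma 2.2 adapts the ground state transform, and Lemma 2.3 is a discrete form of Moser's logarithmic estimate. Section 3 combines the div-curl argument of Murat and Tartar [12] with the compactness method of Avellaneda and Lin [3]. The case $d\le2$ is special for the same reason that arbitrarily weak potential wells have bound states in these dimensions [14].

We use the following notation. Inequalities and absolute values of vectors and matrices are taken entrywise, and $\mathbf 1$ is the vector of ones. The graph distance is $\operatorname{dist}(i,j)$. We put

$$w_i=\sum_{K\ni i}w_K,\qquad W=\operatorname{diag}(w_i),\qquad \|\eta\|_w^2=\sum_iw_i\eta_i^2,\qquad \mathcal E(\eta)=\sum_Kw_K[\eta]_K^2 .$$

Products and quotients of vectors are componentwise. Sums over $i$ run over $\mathcal N$ unless stated otherwise.

## 2 Error Estimation

This section is purely algebraic, and its constants are explicit. Put $\varepsilon_0=1/(3\Lambda)$. We call $\delta\in(0,1]$ a *Harnack number* of $A$ if every $\varepsilon_0$-flat vector $g$ with

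$$|Ag|\le\delta Wg\qquad\text{or}\qquad|A^Tg|\le\delta Wg$$

is $\varepsilon_0/2$-flat. The kernels of $A$ and $A^T$ consist of the constants, so a Harnack number exists by compactness.

**Theorem 2.1.** *Let $M$ be elliptic with constant $\Lambda$, let $\delta$ be a Harnack number of $A$, and let $0<\varepsilon\le\delta/(100\Lambda^2)$. Let $r$ be an $\varepsilon$-flat vector satisfying (1.7), and put*

$$E=\{i\in\mathcal I\mid |\hat x_i-x^*_i|\ge r_i\}.$$

*(a) For every $\eta\ge0$ in $\mathbb R^{\mathcal N}$,*

$$\delta\sum_{i\in E}w_i\eta_i^2\le8\Lambda^2\big(\mathcal E(\eta)+3\varepsilon\|\eta\|_w^2\big). \tag{2.10}$$

*(b) Let $k\in\mathcal I$. Let $\mathcal B\subset\mathcal N$ contain $k$ and the support of a nonzero vector $\eta\ge0$ with*

$$16\Lambda^2\mathcal E(\eta)\le\delta\|\eta\|_w^2. \tag{2.11}$$

*Then*

$$|\hat x_k-x^*_k|\le\Big(\sum_{i\in\mathcal B}2^{\operatorname{dist}(i,k)}\,\frac{w_i}{w_k}\Big)^{1/2}r_k. \tag{2.12}$$

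We need three lemmas. By (1.5) and (1.6),

$$|u^TA^Kv|\le\Lambda w_K[u]_K[v]_K,\qquad |u^TA^Kv|\le\Lambda w_K\max_K|u|\,[v]_K. \tag{2.13}$$

**Lemma 2.2.** *Let $g$ and $r$ be $\varepsilon_0$-flat, let $e\in\mathbb R^{\mathcal N}$ and $\theta=e/r$. Put $\pi_K=\min_Kg\cdot\min_Kr$ and $Q=\sum_K\pi_Kw_K[\theta]_K^2$. Then*

$$2\sum_ig_i\theta_i(Ae)_i\ge Q+\sum_i\theta_i^2\big(g_i(Ar)_i+r_i(A^Tg)_i\big). \tag{2.14}$$

*Proof.* Since $2\theta_i\theta_j=\theta_i^2+\theta_j^2-(\theta_i-\theta_j)^2$, the left side minus the last sum equals

$$-\sum_K\sum_{i,j}g_ir_ja^K_{ij}(\theta_i-\theta_j)^2 .$$

For $i,j\in K$ we have $\pi_K\le g_ir_j\le(1+\varepsilon_0)^2\pi_K\le(1+1/\Lambda)\pi_K$. By (1.5), $-\sum_{i,j}a_{ij}^K(\theta_i-\theta_j)^2=2\theta^TA^K\theta$. By (1.6), the contribution of $K$ is therefore at least $\pi_K\big(2w_K[\theta]_K^2-w_K[\theta]_K^2\big)$. □

**Lemma 2.3.** *Let $z$ be $\varepsilon_0$-flat and $\eta\ge0$. Then*

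$$\sum_i\frac{\eta_i^2}{z_i}(Az)_i+\frac13\sum_Kw_K(\min_K\eta)^2[\log z]_K^2\le4\Lambda^2\mathcal E(\eta). \tag{2.15}$$

*Proof.* Fix $K$ and scale $z$ so that $\min_Kz=1$. Put $\zeta=z-\mathbf 1$, $\sigma=[z]_K\le\varepsilon_0$, $m=\min_K\eta$ and $o=[\eta]_K$. On $K$,

$$\eta^2/z=m^2(\mathbf 1-\zeta)+m^2\zeta^2/z+(\eta^2-m^2)/z .$$

The last two terms take values in $[0,m^2\sigma^2]$ and $[0,2mo+o^2]$. Using (1.6), (2.13) and $\Lambda\sigma\le1/3$, we get

$$w_K^{-1}(\eta^2/z)^TA^Kz\le-\tfrac23m^2\sigma^2+2\Lambda m\sigma o+\tfrac13o^2\le-\tfrac13m^2\sigma^2+4\Lambda^2o^2 .$$

Since $[\log z]_K\le\sigma$, summation over $K$ gives (2.15). □

The next lemma is a Perron–Frobenius theorem without sign conditions.

**Lemma 2.4.** *For every $V\in\mathbb R^{\mathcal N}$ with $\|V\|_\infty\le\delta/2$ there are a real number $\lambda=\lambda(V)$ and $\varepsilon_0/2$-flat vectors $z,g$ such that*

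$$(Az)_i=(\lambda-V_i)w_iz_i,\qquad (A^Tg)_i=(\lambda-V_i)w_ig_i\qquad(i\in\mathcal N). \tag{2.16}$$

*The number $\lambda(V)$ is unique, depends continuously on $V$, and satisfies $\lambda(c\mathbf 1)=c$. For every $\eta\ge0$,*

$$\sum_i(\lambda(V)-V_i)w_i\eta_i^2\le4\Lambda^2\mathcal E(\eta). \tag{2.17}$$

*Proof.* Suppose that (2.16) holds with positive vectors. Summing the first equation over $i$ shows that $\lambda$ is a weighted mean of the $V_i$. Hence $|\lambda-V_i|\le\delta$ for all $i$.

Let $T$ be the set of $t\in[0,1]$ for which $\lambda,z,g$ as in the lemma exist for $tV$. We have $0\in T$, with $z=g=\mathbf 1$. The set $T$ is closed, because the $\varepsilon_0/2$-flat vectors with maximum one form a compact set of positive vectors.

Let $t\in T$, and let $e$ be a real eigenvector of $W^{-1}A+t\operatorname{diag}(V)$ for the eigenvalue $\lambda$. Apply (2.14) with $r=z$. The two sums cancel, so $Q=0$ and $e$ is a multiple of $z$. The left eigenvector $Wg$ satisfies $(Wg)^Tz>0$, so $\lambda$ is algebraically simple.

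For $t'$ near $t$ there is therefore a real eigenvalue for which (2.16) holds with vectors near $z$ and $g$. These vectors are positive and $\varepsilon_0$-flat. By the first paragraph and the definition of $\delta$, they are $\varepsilon_0/2$-flat. Thus $T$ is also open in $[0,1]$, and $1\in T$.

If $\lambda',g'$ belong to $V'$, computing $g'^TAz$ in two ways gives

$$\sum_i\big(\lambda-\lambda'-V_i+V_i'\big)w_ig_i'z_i=0 .$$

Hence $|\lambda-\lambda'|\le\|V-V'\|_\infty$, which proves uniqueness and continuity. For constant $V$ we may take $z=g=\mathbf 1$. Finally, (2.17) follows from (2.15). □

*Proof of Theorem 2.1.* Put $e=x^*-\hat x$. We may assume $e\ne0$.

*Step 1: an inequality for the error.* We claim that for every $i\in\mathcal N$,

$$|e_i|\le\sqrt\varepsilon\,r_i\qquad\text{or}\qquad\operatorname{sgn}(e_i)(Ae)_i\le(Ar)_i. \tag{2.18}$$

Suppose that the first inequality fails. Then $i\in\mathcal I$ and $|e_i|>\tilde x_i$. We have

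$$(Ae)_i=F_i(x^*)-F_i(\hat x)-\big(\varphi_i(x_i^*)-\varphi_i(\hat x_i)\big).$$

If $e_i>0$, then $F_i(x^*)=0$, and so $(Ae)_i\le-F_i(\hat x)\le-\tilde y_i$. If $e_i<0$, then $\tilde x_i<|e_i|\le\hat x_i$, so the second case of (1.3) applies. Hence $-(Ae)_i\le F_i(\hat x)\le-\tilde y_i$. In both cases (1.7) gives (2.18).

*Step 2: testing with a flat vector.* Let $g$ be $\varepsilon_0$-flat, and use the notation of Lemma 2.2. Put $\rho=Ar$ and $\tau=12\Lambda^2\varepsilon\le\delta/8$. Flatness of $r$ gives $|\rho_i|\le\Lambda\varepsilon w_ir_i$.

Let $Z=\{i\mid|\theta_i|\le\sqrt\varepsilon\}$. For $i\notin Z$, (2.18) yields $\theta_i(Ae)_i\le|\theta_i|\rho_i$. For $i\in Z$ we use the identity

$$(Ae)_i=\theta_i\rho_i+\sum_{K\ni i}\sum_ja_{ij}^Kr_j(\theta_j-\theta_i).$$

Since $g_ir_j\le2\pi_K$ for $i,j\in K$, it follows that

$$\begin{aligned}2\sum_{i\in Z}g_i\theta_i(Ae)_i&\le2\sum_{i\in Z}g_i\theta_i^2\rho_i+4\Lambda\sqrt\varepsilon\sum_{K\cap Z\ne\emptyset}\pi_Kw_K[\theta]_K\\&\le2\sum_{i\in Z}g_i\theta_i^2\rho_i+\tfrac12Q+8\Lambda^2\varepsilon\sum_{i\in Z}w_ig_ir_i .\end{aligned}$$

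Insert these estimates in (2.14) and use $\sum_ig_i\rho_i=\sum_ir_i(A^Tg)_i$. This gives

$$\begin{aligned}\tfrac12Q+\sum_i(\theta_i^2-1)r_i(A^Tg)_i\le{}&-\sum_{i\notin Z}(1-|\theta_i|)^2g_i\rho_i-\sum_{i\in Z}(1-\theta_i^2)g_i\rho_i\\&+8\Lambda^2\varepsilon\sum_{i\in Z}w_ig_ir_i .\end{aligned}$$

We have $(1-|\theta_i|)^2\le|1-\theta_i^2|$ for all $i$, and $1-\theta_i^2\ge3/4$ on $Z$. Moreover $Q>0$, because $\theta\neq0$ and $\theta$ vanishes at the fixed nodes. Therefore

$$\sum_i(\theta_i^2-1)r_i(A^Tg)_i<\tau\sum_i|1-\theta_i^2|\,w_ig_ir_i .$$

In particular, if $\lambda(V)=0$ and $g$ is the vector from (2.16), then

$$\sum_i\Big(V_i(1-\theta_i^2)-\tau|1-\theta_i^2|\Big)w_ig_ir_i<0. \tag{2.19}$$

*Step 3: the sign of the eigenvalue.* Call $V$ *adapted* to $r$ if $\|V\|_\infty\le\delta/2$ and

$$V_i\ge\tau\ \text{ where }|e_i|<r_i,\qquad V_i\le-\tau\ \text{ where }|e_i|>r_i .$$

For such $V$ every term in (2.19) is nonnegative, so $\lambda(V)\ne0$. The adapted vectors form a nonempty convex set. Hence $\lambda$ has a constant sign on this set.

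For $s\ge0$ the vector $r+s\mathbf 1$ is also $\varepsilon$-flat and satisfies (1.7). Thus $\lambda$ has a constant sign $\chi(s)$ on the vectors adapted to $r+s\mathbf 1$. Strict inequalities between $|e_i|$ and $r_i+s$ persist under small changes of $s$. So, for $s'$ near $s$, every vector adapted to $r+s'\mathbf 1$ is adapted to $r+s\mathbf 1$. Hence $\chi$ is locally constant on $[0,\infty)$, and therefore constant. For large $s$ the vector $\tau\mathbf 1$ is adapted, and $\lambda(\tau\mathbf 1)=\tau>0$. We conclude that

$$\lambda(V)>0\qquad\text{for every }V\text{ adapted to }r. \tag{2.20}$$

*Step 4: proof of (a).* Let $V_i=\tau-\delta/2$ on $E$ and $V_i=\tau$ elsewhere. This vector is adapted to $r$. By (2.17) and (2.20),

$$\frac\delta2\sum_{i\in E}w_i\eta_i^2\le\tau\|\eta\|_w^2+4\Lambda^2\mathcal E(\eta),$$

which is (2.10).

*Step 5: proof of (b).* Let $V^0_i=-\tau$ on $E$ and $V_i^0=\tau$ elsewhere. For $0\le t\le t_1=\tau+\delta/4$, obtain $V^t$ from $V^0$ by subtracting $t$ on $\mathcal B$. Then $\|V^t\|_\infty\le\delta/2$.

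By (2.20), $\lambda(V^0)>0$. By (2.17) and (2.11), $\lambda(V^{t_1})\le\tau-t_1+\delta/4=0$. So $\lambda(V^t)=0$ for some $t>0$. Since $V_i^0(1-\theta_i^2)=\tau|1-\theta_i^2|$, inequality (2.19) becomes

$$\sum_{i\in\mathcal B}\theta_i^2w_ig_ir_i<\sum_{i\in\mathcal B}w_ig_ir_i .$$

Keep only the term $i=k$ on the left. On the right, flatness gives $g_ir_i\le2^{\operatorname{dist}(i,k)}g_kr_k$. This proves (2.12). □

## 3 Discussion for the Finite Element Case

We now show that the constants in Theorem 2.1 do not deteriorate when a mesh is refined. Only the following local description of the mesh is used.

**Definition 3.1.** An elliptic matrix with constant $\Lambda$ has *$d$-dimensional charts of radius $R$* if, for every node $k$, there are a set $\mathcal N_k\subset\mathcal N$ containing $k$ and points $p_i\in\mathbb R^d$ $(i\in\mathcal N_k)$ with $p_k=0$ such that the following conditions hold.

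- (G1) If $|p|<R$, the number of $i\in\mathcal N_k$ with $|p_i-p|\le1$ is between $1$ and $\Lambda$.
- (G2) A node with $|p_i|<R$ lies in at most $\Lambda$ elements. Each of them is contained in $\mathcal N_k$, has diameter at most $\Lambda$, and satisfies $w_k/\Lambda\le w_K\le\Lambda w_k$.
- (G3) If $|p_i|<R$ and $|p_i-p_j|\le4$, then $\operatorname{dist}(i,j)\le\Lambda$.

**Theorem 3.2.** *For all $d$ and $\Lambda$ there are positive constants $R_*,\varepsilon_*,C$ with the following property. Let $M$ be elliptic with constant $\Lambda$ and have $d$-dimensional charts of radius $R\ge R_*$. Let $0<\varepsilon\le\varepsilon_*$, and let $r$ be an $\varepsilon$-flat vector satisfying (1.7).*

*(a) If $d\le2$, then $|\hat x_i-x_i^*|<r_i$ for all $i\in\mathcal I$.*

*(b) For every $d$, in every chart and for $1\le s\le R/4$, at most $C(s^{d-2}+\varepsilon s^d)$ nodes with $|p_i|<s$ violate this inequality.*

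*(c) For every $d$, $|\hat x_i-x_i^*|\le Cr_i$ for all $i\in\mathcal I$.*

Before the proof we verify the hypothesis for finite elements. Let $\Omega\subset\mathbb R^d$ be a bounded polyhedral domain with a conforming simplicial mesh. Suppose that there is a positive function $h$ on $\mathbb R^d$, with Lipschitz constant $\mu$, such that

$$\operatorname{diam}T\le h(p)\le\kappa\cdot\operatorname{inradius}(T)\qquad\text{for all simplices }T\text{ and all }p\in T.$$

Quasi-uniform meshes correspond to $\mu=0$. Let $\mathbf a$ be a measurable matrix function with $\mathbf a\xi\cdot\xi\ge a_0|\xi|^2$ and $|\mathbf a\xi|\le a_1|\xi|$, where $a_0>0$. Let $m_{ij}=\int_\Omega\mathbf a\nabla\phi_j\cdot\nabla\phi_i$, where the $\phi_i$ are the Lagrange basis functions of a fixed degree at the interior nodes.

**Proposition 3.3.** *There is a constant $\Lambda$, depending only on $d$, $\kappa$, $a_1/a_0$ and the degree, with the following property. If $R\ge1$ and $\mu(R+50)\le1/8$, then $M$ is elliptic with constant $\Lambda$ and has $d$-dimensional charts of radius $R$. The elements are the node sets of the simplices, together with auxiliary pairs of fixed nodes.*

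*Proof.* The element stiffness matrices satisfy (1.5), because the local basis functions sum to one. Norm equivalence on the reference simplex gives (1.6) with $w_K=c\,a_0(\operatorname{diam}T)^{d-2}$.

We add fixed nodes outside $\Omega$, which does not change $M$. Put $H=\max_{\overline\Omega}h$ and replace $h$ by $\min\{H,\,h+\mu\operatorname{dist}(\cdot,\Omega)\}$. This function is unchanged on $\Omega$, has Lipschitz constant $2\mu$, and equals $H$ far from $\Omega$. We may therefore regard $\Omega$ as a subset of a flat torus, so large that balls of radius $2H(R+50)$ are Euclidean.

Choose a maximal set of points outside $\overline\Omega$ with $|p-p'|\ge h_{pp'}:=\min\{h(p),h(p')\}$ for $p\neq p'$. These points and the boundary nodes are the fixed nodes. Join any two fixed nodes at distance at most $24h_{pp'}$ by an element $K=\{i,j\}$ with

$$u^TA^Kv=w_K(u_i-u_j)(v_i-v_j),\qquad w_K=a_0h_{pp'}^{d-2}.$$

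Let $h_k$ be the value of $h$ at the node $k$. The chart at $k$ is obtained by translating this node to the origin and dividing lengths by $2h_k$. On the ball of radius $R+50$ in the chart we have $h_k/2\le h\le3h_k/2$. Shape regularity and the choice of the added points now give (G1) and (G2).

For (G3), consider the segment between two nodes at distance at most $8h_k$. It meets a bounded number of simplices. If it stays in $\overline\Omega$, these simplices connect the two nodes. Otherwise, follow it from each end that lies in $\Omega$ until it first meets $\partial\Omega$. This connects the two nodes, in a bounded number of steps, to fixed nodes at distance at most $12h_k$ from each other. Those nodes coincide or are adjacent. Connectedness of the whole graph follows from (G1) and (G3). □

For the rest of this section, $C$ denotes constants depending only on $d$ and $\Lambda$. We work in the chart at a node $k$, assume $R\ge20\Lambda^2$, and scale $A$ so that $w_k=1$. All weights in the chart are then comparable to one. Write $B_s=\{|p|<s\}$, and let $p_K$ be the position of one chosen node of $K$.

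Define a partition of unity and an interpolant by

$$\psi_i(p)=\frac{(2-|p-p_i|)_+}{\sum_j(2-|p-p_j|)_+},\qquad \Pi u=\sum_iu_i\psi_i,\qquad\omega_i=\int\psi_i ,$$

where the sums run over $\mathcal N_k$. For $|p_i|\le R/2$ we have $1/C\le\omega_i\le C$. For almost every $p$ with $|p-p_i|\le2$, conditions (G1)–(G3) give

$$|\nabla\Pi u(p)|+|\Pi u(p)-u_i|\le C\sum_{|p_K-p|\le C}[u]_K. \tag{3.21}$$

For $0<\rho\le R/2$ put

$$N_\rho(u)=\Big(\rho^{-d}\sum_{|p_i|<\rho}\omega_iu_i^2\Big)^{1/2},\qquad S_\rho(u)=\rho^2\max_{|p_i|<\rho}|(Au)_i| .$$

The first lemma says that on large scales the discrete equation behaves like a scalar elliptic differential equation, whatever the signs of the matrix entries.

**Lemma 3.4.** *Consider a sequence of matrices with charts of radius at least $2\rho$, with $d$ and $\Lambda$ fixed, and vectors $u$ such that $\rho\to\infty$, $N_\rho(u)\le1$ and $S_\rho(u)\to0$. Then there is $\bar u\in H^1_{\rm loc}(B_1)$ with $\|\bar u\|_{L^2(B_1)}\le1$ such that, along a subsequence,*

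$$N_{s\rho}(u-c\mathbf 1)^2\to s^{-d}\int_{B_s}(\bar u-c)^2\qquad(0<s<1,\ c\in\mathbb R). \tag{3.22}$$

*The function $\bar u$ is a weak solution of $\operatorname{div}(\bar{\mathbf a}\nabla\bar u)=0$, where $\bar{\mathbf a}$ is measurable and symmetric with eigenvalues in $[1/C,C]$. If all the vectors $u$ are nonnegative, so is $\bar u$.*

*Proof.* Put $h=1/\rho$, $\xi_i=hp_i$, $\xi_K=hp_K$ and $U(\xi)=\Pi u(\xi/h)$. Define an energy measure and a flux by

$$\nu=h^{d-2}\sum_K[u]_K^2\,\delta_{\xi_K},\qquad \Phi=\frac1{h|B_1|}\sum_K\Phi_K1_{B(\xi_K,h)},\qquad \Phi_K=\sum_{i\in K}(A^Ku)_i(p_i-p_K).$$

Here $\delta_\xi$ is the unit point mass at $\xi$. Note that $|\Phi_K|\le C[u]_K$.

Let $\eta\ge0$ be smooth with compact support in $B_1$, and put $\eta_i=\eta(\xi_i)$. With $m=\max_K\eta$, write $\eta^2u=m^2u+(\eta^2-m^2)u$ on $K$. By (1.6) and (2.13),

$$(\eta^2u)^TA^Ku\ge w_K\Big(\tfrac12m^2[u]_K^2-2\Lambda^2[\eta]_K^2\max_Ku^2\Big).$$

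Multiply by $h^{d-2}$ and sum over $K$. The left side tends to zero, since $S_\rho(u)\to0$ and $N_\rho(u)\le1$. As $[\eta]_K=O(h)$, the measures $\nu$ are bounded on compact subsets of $B_1$.

It follows that $\Phi$ is bounded in $L^2_{\rm loc}$ and, by (3.21), that $U$ is bounded in $H^1_{\rm loc}$. Along a subsequence, $U\to\bar u$ weakly in $H^1_{\rm loc}$ and strongly in $L^2_{\rm loc}$, $\Phi\to\bar\Phi$ weakly in $L^2_{\rm loc}$, and $\nu\to\bar\nu$ weakly as measures. By (3.21), replacing $u_i$ by $U$ on the support of $\psi_i(\cdot/h)$ causes an error $O(h)$ in $L^2_{\rm loc}$. This proves (3.22) and the bound on $\|\bar u\|_{L^2}$. Nonnegativity passes to the limit. Weak lower semicontinuity gives

$$\int\eta\big(|\nabla\bar u|^2+|\bar\Phi|^2\big)\le C\int\eta\,d\bar\nu. \tag{3.23}$$

Let $\eta_K$ and $u_K$ be the values at the chosen node of $K$. By (1.5) and Taylor's formula,

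$$\begin{aligned}\eta^TA^Ku&=h\nabla\eta(\xi_K)\cdot\Phi_K+O(h^2[u]_K),\\ (\eta u)^TA^Ku&=\eta_K\,u^TA^Ku+u_K\,\eta^TA^Ku+O(h[u]_K^2).\end{aligned}$$

Multiply by $h^{d-2}$ and sum over $K$. The left sides tend to zero, and so do the error terms, by the Cauchy–Schwarz inequality. The first identity gives $\operatorname{div}\bar\Phi=0$. In the second we use (1.6), the strong convergence of $U$ and the weak convergence of $\Phi$. We obtain

$$\frac1\Lambda\int\eta\,d\bar\nu\le-\int\bar u\,\nabla\eta\cdot\bar\Phi=\int\eta\,\nabla\bar u\cdot\bar\Phi .$$

Together with (3.23), this gives $|\nabla\bar u|^2+|\bar\Phi|^2\le C\,\nabla\bar u\cdot\bar\Phi$ almost everywhere. Put $\bar{\mathbf a}=I$ where $\nabla\bar u=0$, and elsewhere put

$$\bar{\mathbf a}=I-\frac{\nabla\bar u\,\nabla\bar u^T}{|\nabla\bar u|^2}+\frac{\bar\Phi\,\bar\Phi^T}{\nabla\bar u\cdot\bar\Phi}.$$

This matrix is positive semidefinite. Its trace is at most $C$, and its determinant is $\nabla\bar u\cdot\bar\Phi/|\nabla\bar u|^2\ge1/C$. So its eigenvalues are bounded above and below. Finally $\bar{\mathbf a}\nabla\bar u=\bar\Phi$. □

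We use two facts from the De Giorgi–Nash–Moser theory [8, Theorems 8.20 and 8.24], both elementary for $d=1$. First, there is $\gamma=\gamma(d,\Lambda)\in(0,1/2]$ such that every $\bar u$ as above satisfies $|\bar u(\xi)-\bar u(0)|\le C|\xi|^{2\gamma}$ on $B_{1/2}$. Second, a nonnegative solution is either positive or identically zero.

**Lemma 3.5.** *For every vector $u$ and $1\le s\le\rho\le R/2$,*

$$N_s(u-u_k\mathbf 1)\le C(s/\rho)^\gamma\big(N_\rho(u)+S_\rho(u)\big). \tag{3.24}$$

*Proof.* Let $X_s=\min_cN_s(u-c\mathbf 1)$, and let $c_s$ be the minimizer. Choose $\vartheta\in(0,1/2)$ so small that $\vartheta^2\le\vartheta^\gamma/2$ and that every limit $\bar u$ in Lemma 3.4 satisfies

$$\Big(\vartheta^{-d}\int_{B_\vartheta}(\bar u-\bar u(0))^2\Big)^{1/2}\le\vartheta^\gamma/4 .$$

There is $L=L(d,\Lambda)$ such that

$$X_{\vartheta\rho}\le\tfrac12\vartheta^\gamma\big(X_\rho+LS_\rho(u)\big)\qquad\text{for }L\le\rho\le R/2 .$$

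Otherwise take counterexamples with $L\to\infty$, subtract $c_\rho$, and normalize so that $X_\rho+LS_\rho(u)=1$. Lemma 3.4 applies, and (3.22) with $s=\vartheta$ and $c=\bar u(0)$ gives a contradiction.

Thus $Y_\rho=X_\rho+LS_\rho(u)$ satisfies $Y_{\vartheta\rho}\le\vartheta^\gamma Y_\rho$ for $L\le\rho\le R/2$. Also $X_s\le(s'/s)^{d/2}X_{s'}$ for $s\le s'$. Iteration yields $X_s\le C(s/\rho)^\gamma Y_\rho$ for $1\le s\le\rho$.

For $s\ge1$ the sum $\sum_{|p_i|<s}\omega_i$ is comparable to $s^d$. Hence $|c_s-c_{s/2}|\le CX_s$ for $s\ge2$, and $|c_s-u_k|\le CX_s$ for $1\le s\le2$. Summing over the radii $s,s/2,s/4,\dots$ gives $|c_s-u_k|\le C(s/\rho)^\gamma Y_\rho$, and (3.24) follows. □

**Lemma 3.6.** *There are $R_1$ and $\delta>0$, depending only on $d$ and $\Lambda$, such that $\delta$ is a Harnack number of $A$ whenever there are charts of radius $R_1$.*

*Proof.* The hypotheses are invariant under transposition, so it suffices to treat the inequality for $A$. Suppose that the lemma is false. For every large integer $m$ there are then a matrix with charts of radius $2^m$, an $\varepsilon_0$-flat vector $g$ with $|Ag|\le2^{-m}Wg$, and adjacent nodes $j,k$ with

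$$g_k=1,\qquad g_j>1+\varepsilon_0/2 .$$

We work in the chart at $k$.

We first bound $g$ polynomially. Let $|p_i|<m$ and $1\le s\le2m$. Apply (2.15) with $z=g$ and a cutoff of slope at most $1/s$ that equals one on $B(p_i,s+C)$ and vanishes outside $B(p_i,2s+C)$. With (3.21) this gives

$$\int_{B(p_i,s)}|\nabla\Pi\log g|^2\le C\big(s^{d-2}+2^{-m}s^d\big)\le Cs^{d-2}.$$

By Poincaré's inequality, the means of $\Pi\log g$ over two such balls differ by at most $C$ whenever one contains the other and their radii differ by a factor at most two. By flatness, the mean over $B(p_i,1)$ differs from $\log g_i$ by at most $C$. Join both $B(p_i,1)$ and $B_1$ to $B_{2m}$ by chains of $O(\log m)$ balls. We obtain a constant $b$, independent of $m$, such that

$$m^{-b}\le g_i\le m^b\qquad(|p_i|<m).$$

Now consider the radii $\rho=4^{-l}m\ge\sqrt m$, $l=0,1,\dots$. There are at least $\log m/(2\log4)$ of them. The product of the corresponding ratios $N_\rho(g)/N_{\rho/4}(g)$ telescopes and is at most $Cm^{2b}$. Hence one of these radii satisfies $N_\rho(g)\le CN_{\rho/4}(g)$.

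For this radius put $u=g/N_\rho(g)$. Then $S_\rho(u)\le Cm^{2+2b}2^{-m}\to0$. Lemma 3.4 gives, along a subsequence, a nonnegative limit $\bar u$. It does not vanish identically, because $N_{\rho/4}(u)\ge1/C$. Thus $\bar u(0)>0$.

For fixed $s\in(0,1)$ and large $m$, (3.24) gives $N_{s\rho}(u)\le C(u_k+s^\gamma)$. Letting $m\to\infty$ and then $s\to0$, we find $\bar u(0)\le C\liminf u_k$. On the other hand, (3.24) with $s=2\Lambda$ gives $|u_j-u_k|\le C\rho^{-\gamma}\to0$. Therefore $g_j=u_j/u_k\to1$, a contradiction. □

*Proof of Theorem 3.2.* Take $\delta$ from Lemma 3.6, and require $R_*\ge R_1$ and $\varepsilon_*\le\delta/(100\Lambda^2)$. Then Theorem 2.1 applies. Each vector $\eta$ below is defined in the chart at $k$ and extended by zero. We keep the normalization $w_k=1$.

(a) For $s\ge 2$ take

$$\eta_i=\Big(1-\frac{\log(1+|p_i|)}{\log s}\Big)_+ .$$

Then $\eta_k=1$ and $[\eta]_K\le C/\big((1+|p_K|)\log s\big)$. For $d\le2$ it follows that $\mathcal E(\eta)\le C/\log s$ and $\|\eta\|_w^2\le Cs^2$. If $k\in E$, then (2.10) gives

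$$\delta\le C\big(1/\log s+\varepsilon s^2\big).$$

This is impossible if we first choose $s$ large, and then $R_*\ge4s$ and $\varepsilon_*$ small. Hence $E=\emptyset$.

(b) Use (2.10) with $\eta_i=\min\{1,(2-|p_i|/s)_+\}$. For this vector $\mathcal E(\eta)\le Cs^{d-2}$ and $s^d/C\le\|\eta\|_w^2\le Cs^d$.

(c) The vector used in (b) satisfies (2.11) for some $s=s(d,\Lambda)$. Require $R_*\ge4s$, and let $\mathcal B$ be its support. This set has at most $Cs^d$ nodes. By (G1) and (G3), they lie within graph distance $Cs$ of $k$. So the factor in (2.12) is bounded in terms of $d$ and $\Lambda$. □

## 4 Comparison of Error Bounds

For a nonsingular M-matrix, three facts are available. Feasible vectors bound the error as in (1.4). The solution of $LCP(M,q)$ is the least feasible vector. Finally, $|(M+D)^{-1}|\le M^{-1}$ for every diagonal $D\ge0$. The next theorem gives a counterpart of each fact for $d\le2$, with no flatness assumption.

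**Theorem 4.1.** *Let $M$ satisfy the hypotheses of Theorem 3.2 with $d\le2$. There is a constant $C$, depending only on $\Lambda$, such that the following statements hold.*

*(a) For every $v\in FEA(M,\tilde y)$,*

$$|\hat x-x^*|\le v+C\big(J(v)+\|\tilde x\|_\infty\big)\mathbf 1. \tag{4.25}$$

*(b) If $x^*$ solves $LCP(M,q)$, then $x^*\le u+CJ(u)\mathbf 1$ for every $u\in FEA(M,q)$.*

*(c) If $v\ge0$ and $Mv\ge f\ge0$, then $|(M+D)^{-1}|f\le v+CJ(v)\mathbf 1$ for every diagonal matrix $D\ge0$.*

*Proof.* (a) Let $c>J(v)/\varepsilon_*+\|\tilde x\|_\infty/\sqrt{\varepsilon_*}$. The vector $r=v+c\mathbf 1\in\mathbb R^{\mathcal N}$ is $\varepsilon_*$-flat. It satisfies (1.7), because $(Ar)_i=(Mv)_i$ for $i\in\mathcal I$. Apply Theorem 3.2(a) and let $c$ decrease to its lower bound.

(b) For $\hat x=0$ and $\varphi\equiv q$, definition (1.3) gives $\tilde x=0$ and $\tilde y=q$. Now use (a).

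(c) Let $|b|\le f$ and $e=(M+D)^{-1}b$. Choose $\hat x>\max\{|e|,|b|\}$, and put $F(x)=(M+D)(x-\hat x)-b$. This function has the form (1.2), with $x^*=\hat x+e$, $\tilde x=0$ and $\tilde y=-|b|$. By (a), $|e|\le v+CJ(v)\mathbf 1$. Maximize each component over $b$. □

Every solution of (1.4), with $M$ in place of $\tilde M$, is an admissible $v$ in (4.25). Unlike (1.4), this system is always solvable.

The bound (4.25) is attained up to its additive term. Given $\tilde y$, let $v$ solve $LCP(M,\tilde y)$. For $\hat x=0$ and $\varphi\equiv\tilde y$ the error is exactly $v$. Hence, among all $\hat x$ and $\varphi$ that produce the data $\tilde x=0$ and $\tilde y$, the worst error in component $i$ lies between $v_i$ and $v_i+CJ(v)$.

The jump term is local. In the setting of Proposition 3.3 the auxiliary elements do not contribute to $J(v)$. For $d=2$, scaling gives $J(v)\le C\max_T\|\nabla v_h\|_{L^2(T)}$, where $v_h$ is the finite element function with nodal values $v$. Thus $J(v)\to0$ whenever the mesh size tends to zero and $v_h$ converges in $H^1(\Omega)$. If the functions $v_h$ are uniformly Lipschitz continuous, then $J(v)=O(\max_\Omega h)$.

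For $d\ge3$ the same choice $r=v+c\mathbf 1$ can be used in parts (b) and (c) of Theorem 3.2.

## 5 Examples and Remarks

The first example shows that the comparison matrix has to be given up.

**Example 5.1.** Discretize $-u''$ on an interval, with Dirichlet conditions, by $m\ge6$ quadratic elements of equal length. Up to a positive factor, the element matrix is

$$\begin{bmatrix}7&-8&1\\-8&16&-8\\1&-8&7\end{bmatrix}.$$

The matrix $M$ is positive definite, and hence a P-matrix. However, $\mathbf 1^T\tilde M\mathbf 1=22-4m<0$.

Suppose that $\hat x_i>F_i(\hat x)\ne0$ for all $i$. For a linear problem with a positive solution, this holds at points arbitrarily close to the solution. A vector satisfying (1.4) would have $r\ge0$ and $\tilde Mr>0$. The symmetric Z-matrix $\tilde M$ would then be a nonsingular M-matrix, and therefore positive definite. This contradiction shows that (1.4) is unsolvable. Theorem 3.2(a), on the other hand, applies for every $m$.

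The second example shows that some factor in front of $\tilde x$ is needed in (1.7).

**Example 5.2.** Take the same matrix. Let $\hat x$ equal $8/7$ at an interior vertex $k$, equal $1$ at the two neighbouring midpoints, and vanish elsewhere. Let $q_k=0$, and let the other components of $q$ be large and positive. Then $x^*=0$, $F_k(\hat x)=0$, $\tilde x\le\mathbf 1$ and $\tilde y\ge0$. The constant vector $r=\mathbf 1$ satisfies $r\ge\tilde x$ and $Ar+\tilde y\ge0$ on $\mathcal I$. Yet the error at $k$ is $8/7$.

The last example shows that Theorems 3.2(a) and 4.1(b) fail for $d=3$ in the class of Definition 3.1.

**Example 5.3.** Take the periodic grid $(\mathbb Z/4m\mathbb Z)^3$, with its edges as elements of unit weight. Let the nodes with $\|p\|_\infty<m$ be the ones that are not fixed, and let $L$ be the resulting seven-point Dirichlet matrix. The Green function of $\mathbb Z^3$ is finite, so $(L^{-1})_{00}\le G$ with $G$ independent of $m$. Put $\sigma=1/(2G)$.

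Add two nodes $a,b\in\mathcal I$, located at the origin. Add one element $\{0,a,b\}$, whose matrix is symmetric with quadratic form

$$\sigma(v_a-v_0)^2+(v_a+v_b-2v_0)^2 .$$

The resulting matrix $M$ is elliptic with a constant independent of $m$, and it has charts of radius $m$.

Let $v(p)=\prod_{l=1}^3\cos(\pi p_l/2m)$ for $\|p\|_\infty<m$. Then $Lv>0$. Put $q=-Lv$ on the grid, $q_a=\sigma$ and $q_b=0$. The vector $u$ that equals $v$ on the grid and has $u_a=u_b=1$ is feasible, and $J(u)\le\pi/(2m)$.

Let $L'$ be $L$ with $\sigma$ added to the diagonal entry at the origin. The solution of $LCP(M,q)$ equals $L'^{-1}Lv\ge0$ on the grid, with $x_a^*=0$ and $x^*_b=2x^*_0$. Here

$$x_0^*=\frac1{1+\sigma(L^{-1})_{00}}\ge\frac23,\qquad\text{so}\qquad x_b^*\ge\frac43 .$$

For $\hat x=0$, the vector $r=u+\frac14\mathbf 1$ is $(2\pi/m)$-flat and satisfies (1.7). Nevertheless $r_b=5/4<x_b^*$.

**Remark 5.4.** The mesh-independent constants in Section 3 come from compactness arguments. They are not explicit, and $\varepsilon_*$ may be very small. They are not needed to certify a bound for a given matrix. A proposed Harnack number can be checked by linear programming. For each ordered pair $j,k$ of adjacent nodes, maximize $g_j$ subject to $g_k=1$, $\varepsilon_0$-flatness and $|Ag|\le\delta Wg$, and do the same for $A^T$. The number $\delta$ is a Harnack number exactly when no maximum exceeds $1+\varepsilon_0/2$. This test does not involve $\varphi$ or $\hat x$.

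Theorem 2.1 then gives explicit bounds on any mesh. In particular, $|\hat x_k-x_k^*|<r_k$ is certified by any $\eta\ge0$ with

$$\eta_k=1,\qquad 8\Lambda^2\big(\mathcal E(\eta)+3\varepsilon\|\eta\|_w^2\big)<\delta w_k .$$

**Remark 5.5.** Every positive definite matrix, symmetric or not, is elliptic for some $\Lambda$. Take one fixed node $0$, a single element, and $u^TAv=(u_{\mathcal I}-u_0\mathbf 1)^TM(v_{\mathcal I}-v_0\mathbf 1)$. Theorem 2.1 therefore applies to all such matrices, although flat vectors are then almost constant. We make no claim for arbitrary P-matrices.
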